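# A SHORT PROOF OF THE MINIMAX RATES IN POSITRON EMISSION TOMOGRAPHY

Claude

*Autonomous unpublished manuscript*

Johnstone and Silverman (1990) studied the estimation of a density on the unit disc belonging to a Zernike ellipsoid of smoothness $p\ge1$. Their minimax rates for mean integrated square error are $n^{-p/(p+2)}$ from tomographic observations and $(\log n/n)^{p/(p+1)}$ from direct ones. We give a short proof, using a truncated series estimator and a single family of disjointly supported bumps. The original argument relies on a uniform bound for the ellipsoid that does not hold, so the class of densities has to be specified. For an ellipsoid of any radius, we prove both rates over the densities within any fixed uniform distance of 1. We also prove them over all densities in the ellipsoid, except for direct observations with $p=1$. In that case the stated rate fails, and we show that the true rate is $(\log n)^{3/4}n^{-1/2}$.

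*Key words and phrases.* Assouad's lemma, density estimation, minimax, Radon transform, Zernike polynomials.

## 1. Introduction

A positron emission tomography (PET) scanner does not record where an emission takes place. It records only a randomly oriented line through that point. Johnstone and Silverman (1990), referred to below as JS, measured the resulting loss of information by comparing two minimax risks: one for a sample of lines, and one for a sample of the points themselves. Their main result, JS Theorem 3.1, gives the order of each.

JS obtain their upper bounds by solving a linear minimax problem for a surrogate risk and expanding the resulting lattice sums. Their lower bounds combine Fano's lemma, a packing lemma and a modulus of continuity. Both halves use the assertion that the functions in the smoothness class are uniformly bounded above and away from zero. As explained in Section 2.3, that assertion is incorrect, so a proof of the theorem must also show that the hypotheses in the lower bound are densities.

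The proof given here needs none of these tools. The upper bounds are a bias and variance calculation. For the lower bounds we observe that the smoothness norm is controlled by a *differential* operator, which makes it easy to evaluate on bumps with disjoint supports. We place the bumps in concentric rings, about $N/i$ of them in the $i$th ring. All the rings together give the direct rate, whose logarithm is a harmonic sum. The outermost ring alone gives the indirect rate. Disjointness of the supports takes care of positivity.

Section 2 sets out the model and Section 3 states the theorem. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6, which is not needed for the main proof, settles the one exceptional case. Section 7 contains some remarks. No result proved in JS is used.

Rates for tomography have since been found in several other settings. Korostelev and Tsybakov (1991) treat noisy line integrals, Koo and Chung (1998) smooth log-densities, and Cavalier (2000) densities with exponentially decaying Fourier transform. Mair and Ruymgaart (1996) develop a general theory in Hilbert scales. Cavalier and Tsybakov (2002) obtain sharp results for the JS ellipsoids in Gaussian white noise, where positivity is not an issue. Closest in spirit to our construction is the work of Kerkyacharian, Le Pennec and Picard (2012), whose lower bounds, also in white noise, use localized needlets and distinguish the edge of the disc from its interior. Our general tools are standard: the series estimator is that of Čencov (1962), and the hypercube argument is that of Assouad (1983), applied to bumps as in Tsybakov (2009, Chapter 2). The differential operator is a variant of that of Zernike (1934); Monard (2020) uses Zernike's operator to define a different Sobolev scale for the X-ray transform. For the effect of unbounded densities on $L^2$ risk in general, see Birgé (2014).

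## 2. The model and some preliminaries

**2.1. The two experiments.** Let $\mu$ be the uniform probability measure on the unit disc $B$, whose points we write as $x=(x_1,x_2)$ or $z=re^{i\theta}$. Index the chords of $B$ by their distance $s\in[0,1]$ from the origin and their normal direction $\phi\in[0,2\pi)$, and give them the probability measure $d\lambda=2\pi^{-2}(1-s^2)^{1/2}\,ds\,d\phi$. Let $Pf(s,\phi)$ be the average of $f$ over the chord $(s,\phi)$.

Let $f$ be a probability density with respect to $\mu$. We observe $n$ independent variables $Z_1,\dots,Z_n$. In the *direct* experiment they have law $f\,d\mu$, and in the *indirect* experiment they have law $Pf\,d\lambda$. We write $\|\cdot\|$ for the norm of $L^2(\mu)$ or $L^2(\lambda)$.

**2.2. Zernike polynomials.** For $j\ge k\ge0$ put

$$\varphi_{jk}=(j+k+1)^{1/2}z^{j-k}J_k^{(0,j-k)}(2r^2-1),\qquad \varphi_{kj}=\overline{\varphi_{jk}},$$

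where $J_k^{(0,l)}$ is the Jacobi polynomial. For $j,k\ge0$ put $\psi_{jk}=U_{j+k}(s)e^{i(j-k)\phi}$, where $U_m(\cos t)=\sin\{(m+1)t\}/\sin t$. We use the following classical facts [Marr (1974); Deans (1983), Section 7.6].

The $\varphi_{jk}$ form an orthonormal basis of $L^2(\mu)$. Each is a multiple of $z^j\bar z^k$ plus terms of lower degree, and is orthogonal to all polynomials of degree less than $j+k$. The $\psi_{jk}$ are orthonormal in $L^2(\lambda)$, and

$$P\varphi_{jk}=(j+k+1)^{-1/2}\psi_{jk}. \tag{2.1}$$

Write $h_{jk}=\int h\,\overline{\varphi_{jk}}\,d\mu$. The next fact is a form of Zernike's differential equation; its short proof is in the Appendix.

**PROPOSITION 2.1.** *Let $Lh=h-\operatorname{div}\{(1-|x|^2)\nabla h\}$. If $h$ is smooth on the closed disc, then $(Lh)_{jk}=(2j+1)(2k+1)h_{jk}$.*

**2.3. Classes of densities.** Put

$$\Lambda_{jk}=(j+1)(k+1),\qquad \|h\|_{(p)}^2=\sum_{j,k\ge0}\Lambda_{jk}^p|h_{jk}|^2 .$$

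The ellipsoid $\mathscr F_{p,C}$ of JS consists of the real functions $f$ with $\int f\,d\mu=1$ and $\|f-1\|_{(p)}\le C$.

JS Proposition 2.3 asserts that $|f-1|\le C2^{(1-p)/2}$ on $\mathscr F_{p,C}$ when $p\ge1$. Its proof takes the maximum of a linear form on a unit ball to be the largest coefficient, whereas it is the Euclidean norm of the coefficients. The member $1+2^{1-p/2}Cx_1$ already violates the bound. For $p\le2$ no bound is possible: with $S=\sum_{j=1}^m(j+1)^{-1}$, the functions

$$1\pm CS^{-1/2}\sum_{j=1}^m(j+1)^{-1}\operatorname{Re}z^j$$

belong to $\mathscr F_{p,C}$ and equal $1\pm CS^{1/2}$ at $z=1$.

The risk is defined only for densities, so the JS theorem can be read in two ways. It may concern the members of $\mathscr F_{p,C}$ that do satisfy the asserted bound, or it may concern all the nonnegative members. To cover both, we fix $0<M\le\infty$ and use the class

$$\mathscr F=\{f\in\mathscr F_{p,C}: f\ge0,\ |f-1|\le M\}.$$

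The two readings are $M=C2^{(1-p)/2}$ and $M=\infty$.

## 3. The main result

Let $r_D(n)$ and $r_I(n)$ be the values of

$$r(n)=\inf_{\hat f}\sup_{f\in\mathscr F}E_f\|\hat f-f\|^2$$

in the direct and indirect experiments, the infimum being over all estimators. The symbol $\approx$ means that the ratio of the two sides is bounded away from $0$ and $\infty$ for $n\ge2$.

**THEOREM 3.1.** *Fix $p\ge1$, $C>0$ and $0<M\le\infty$. Then*

$$r_I(n)\approx n^{-p/(p+2)}. \tag{3.1}$$

*If $p>1$ or $M<\infty$, then also*

$$r_D(n)\approx(\log n/n)^{p/(p+1)}. \tag{3.2}$$

This contains JS Theorem 3.1 under the first reading, and their restriction $C<2^{(p-1)/2}$ is not needed. Under the second reading it contains everything except (3.2) for $p=1$, which Section 6 shows to be false.

We treat the two experiments together, with the following notation.

| | $T$ | $u_{jk}$ | $b_{jk}$ | $V(N)$ |
|---|---|---|---|---|
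| direct | identity | $\varphi_{jk}$ | $1$ | $N\log N$ |
| indirect | $P$ | $\psi_{jk}$ | $(j+k+1)^{-1/2}$ | $N^2$ |

In each case the observations have density $Tf$, and $T\varphi_{jk}=b_{jk}u_{jk}$. Also $T$ preserves constant upper and lower bounds. The letter $K$ denotes constants depending only on $p$, $C$ and $M$.

Let $N$ be the least integer $N\ge4$ with $N^pV(N)\ge n$, so that

$$n\le N^pV(N)\le Kn. \tag{3.3}$$

Both (3.1) and (3.2) then say that $r(n)\approx N^{-p}$.

## 4. Upper bounds

Estimate $f$ by

$$\hat f=1+\sum_{1<\Lambda_{jk}\le N}\hat f_{jk}\varphi_{jk},\qquad \hat f_{jk}=\frac1{nb_{jk}}\sum_{t=1}^n\overline{u_{jk}(Z_t)} .$$

This is real, and each $\hat f_{jk}$ is unbiased for $f_{jk}$. The omitted coefficients contribute at most $C^2N^{-p}$ to the risk. For the variance, note that

$$\sum_{\Lambda_{jk}\le N}1\le\sum_{m\le N}\frac Nm\le 2N\log N,\qquad
\sum_{\Lambda_{jk}\le N}(j+k+1)\le2\sum_{m\le N}\ \sum_{l\le N/m}l\le 2\sum_{m\ge1}\frac{N^2}{m^2}\le4N^2 .$$

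Thus $\sum_{\Lambda_{jk}\le N}b_{jk}^{-2}\le4V(N)$ in both experiments, and

$$E_f\|\hat f-f\|^2\le C^2N^{-p}+\frac{4A\,V(N)}n,\qquad A=\max_{\Lambda_{jk}\le N}E_f|u_{jk}(Z_1)|^2. \tag{4.1}$$

By (3.3), this is at most $KN^{-p}$ provided $A\le K$. If $M<\infty$, then $A\le1+M$ and we are done. For $M=\infty$ the following lemma supplies the bound in every case claimed.

**LEMMA 4.1.** *Let $f$ be any density in $\mathscr F_{p,C}$, $p\ge1$. In the indirect experiment $A\le1+C$. In the direct experiment $A\le K$ if $p>1$, and $A\le K(\log N)^{1/2}$ if $p=1$.*

PROOF. Put $m=j+k<N$, and note that $\sum_{l\ge1}(l+1)^{2p}|f_{ll}|^2\le C^2$.

The identity $\sin^2(m+1)t=\sin t\sum_{l=0}^m\sin(2l+1)t$ says that $|\psi_{jk}|^2=\sum_{l=0}^m\psi_{ll}$. By (2.1) and the Cauchy–Schwarz inequality,

$$\int|\psi_{jk}|^2Pf\,d\lambda=\sum_{l=0}^m(2l+1)^{-1/2}f_{ll}\le1+C .$$

Next, $|\varphi_{jk}|^2$ is a radial polynomial of degree $2m$, so it is orthogonal to every basis function other than $\varphi_{00},\dots,\varphi_{mm}$. Moreover $|\varphi_{ll}|\le(2l+1)^{1/2}$, since the Legendre polynomials $J_l^{(0,0)}$ are bounded by 1 on $[-1,1]$. Hence

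$$\int|\varphi_{jk}|^2f\,d\mu\le\sum_{l=0}^m(2l+1)^{1/2}|f_{ll}|\le1+C\Big\{\sum_{l=1}^N\frac{2l+1}{(l+1)^{2p}}\Big\}^{1/2}. \qquad\square$$

## 5. Lower bounds

**5.1. The hypercube argument.** We include the proof of the form of Assouad's lemma that we need.

**LEMMA 5.1.** *Let $e_1,\dots,e_d$ be real and orthonormal. Suppose that for every $\sigma\in\{-1,1\}^d$ the function $f_\sigma=f^0+\varepsilon\sum_a\sigma_ae_a$ is positive and belongs to $\mathscr F$, and that*

$$n\varepsilon^2\int\frac{(Te_a)^2}{Tf_\sigma}\le\frac16\qquad\text{for all }a. \tag{5.1}$$

*Then $r(n)\ge d\varepsilon^2/2$.*

PROOF. Given $\hat f$, put $\xi_a=\int(\hat f-f^0)e_a\,d\mu$. By Bessel's inequality, $\|\hat f-f_\sigma\|^2\ge\sum_a(\xi_a-\varepsilon\sigma_a)^2$. Let $\sigma$ and $\sigma'$ differ only in coordinate $a$, and let $G$ and $G'$ be the corresponding joint densities of the sample. Then

$$\Big(\int|G-G'|\Big)^2\le\int\frac{G'^2}{G}-1=\Big\{1+4\varepsilon^2\int\frac{(Te_a)^2}{Tf_\sigma}\Big\}^n-1\le e^{2/3}-1<1,$$

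so $\int\min(G,G')\ge\frac12$. Since $(\xi-\varepsilon)^2+(\xi+\varepsilon)^2\ge2\varepsilon^2$, it follows that

$$E_\sigma(\xi_a-\varepsilon\sigma_a)^2+E_{\sigma'}(\xi_a-\varepsilon\sigma'_a)^2\ge\varepsilon^2 .$$

Average over $\sigma$ and sum over $a$. □

**5.2. Rings of bumps.**

**LEMMA 5.2.** *In either experiment, for each integer $N\ge4$, there are $d\ge N$ real orthonormal functions $e_a$ of integral zero such that, for every $h=\sum_a\pm e_a$ and every $a$,*

$$\text{(i) }\sup|h|\le KN,\qquad\text{(ii) }\|h\|_{(p)}^2\le KdN^p,\qquad\text{(iii) }\|Te_a\|^2\le Kd/V(N).$$

PROOF. For each integer $1\le i\le N^{1/4}$, let ring $i$ consist of $m=\lfloor N/i\rfloor\ge2$ open discs of radius $\rho=i/N$, with centres equally spaced on the circle of radius $R=1-i^2/N\ge\frac12$. Neighbouring centres are at distance $2R\sin(\pi/m)\ge2/m\ge2\rho$, and the ring lies in the annulus

$$i(i-1)/N<1-|x|<i(i+1)/N. \tag{5.2}$$

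So all the discs are disjoint and contained in $B$. In the indirect experiment use ring 1 only, so that $d=N$. In the direct experiment use all the rings, so that

$$d\ge\tfrac12N\sum_{i\le N^{1/4}}i^{-1}\ge\tfrac18N\log N. \tag{5.3}$$

Fix a real, smooth, radial function $\beta$, compactly supported in the open unit disc, with $\|\partial_2\beta\|=1$. On a disc with centre $x_0=(R,0)$, put

$$y=(x-x_0)/\rho,\qquad H(x)=\beta(y),\qquad e(x)=\partial H/\partial x_2=\rho^{-1}(\partial_2\beta)(y).$$

Define the bumps on the other discs of the ring by rotation about the origin. Rotations commute with $L$ and preserve each $|e_{jk}|$, so it is enough to make estimates for this $e$. It has integral zero and norm 1, and $|e|\le K/\rho\le KN$. Since the supports are disjoint, we have orthonormality and (i).

For (ii), use $N\rho^2=1-R$ and $N\rho=i$ to write $L$ in the variable $y$:

$$N^{-1}L=N^{-1}-\operatorname{div}_y(Q\nabla_y),\qquad Q(y)=\frac{1-|x_0+\rho y|^2}{N\rho^2}=1+R-\frac{2R}{i}y_1-\frac{|y|^2}N .$$

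The coefficients of the polynomial $Q$ are at most 2 in absolute value. Hence, for $q=\lceil p/2\rceil$, the function $(L/N)^qe$ is bounded by $K/\rho$. It is supported in the same disc as $e$, which has $\mu$-measure $\rho^2$, so its norm is at most $K$. Now $\Lambda_{jk}^p\le N^p\{1+(\Lambda_{jk}/N)^{2q}\}$ and $\Lambda_{jk}\le(2j+1)(2k+1)$. Proposition 2.1 and the disjointness of the supports therefore give

$$\|h\|_{(p)}^2\le N^p\{\|h\|^2+\|(L/N)^qh\|^2\}\le KdN^p .$$

In the direct experiment, (iii) is (5.3). In the indirect experiment we need $\|Pe\|^2\le K/N$. Because $H$ is radial about $x_0$, we have $(x_1-R)\partial_2H-x_2\partial_1H=0$. Thus $\partial H/\partial\theta=x_1\partial_2H-x_2\partial_1H=R\,\partial_2H$, and so $|e_{jk}|=R^{-1}|j-k|\,|H_{jk}|$. By (2.1),

$$\|Pe\|^2=\sum\frac{|e_{jk}|^2}{j+k+1}\le2\sum|e_{jk}||H_{jk}|\le2\|H\|=2\rho\|\beta\|,$$

and $\rho=1/N$ on ring 1. □

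**5.3. Completion of the proof of Theorem 3.1.** Take these bumps with $f^0=1$ and $\varepsilon^2=c/(dN^p)$. Since $d\ge N$ and $p\ge1$, Lemma 5.2 and (3.3) give

$$\sup|f_\sigma-1|^2\le Kc,\qquad\|f_\sigma-1\|_{(p)}^2\le Kc,\qquad n\varepsilon^2\|Te_a\|^2\le Kc,$$

with $K$ independent of $c$. Choose $c>0$ so that $Kc\le\min(M^2,C^2,\frac1{12})$. Then $f_\sigma\ge\frac12$, $f_\sigma\in\mathscr F$ and $Tf_\sigma\ge\frac12$, so (5.1) holds. Lemma 5.1 gives $r(n)\ge\frac12cN^{-p}$, which matches the upper bound of Section 4. □

## 6. The exceptional case

The extra factor in Lemma 4.1 for $p=1$ is a real effect. A density can be of order $(\log N)^{1/2}$ on all the rings at once, and this makes the bumps harder to detect.

**THEOREM 6.1.** *If $p=1$, $C>0$ and $M=\infty$, then $r_D(n)\approx(\log n)^{3/4}n^{-1/2}$.*

PROOF. Now let $N\ge4$ be the least integer with $N^2(\log N)^{3/2}\ge n$. The claim is that $r_D(n)\approx1/N$. The upper bound follows from (4.1) and Lemma 4.1. For the lower bound we may take $n$ large, since $r_D$ is nonincreasing.

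The function $w=1-|x|^2$ is uniformly distributed on $[0,1]$ under $\mu$. Put $\tau=N^{-1/2}$, $\ell=-\log(w+\tau)$ and $v=\ell-\int\ell\,d\mu$. Since $\int\ell\,d\mu\le1$, we have $v\ge-2$ everywhere. By (5.2), $w\le4\tau$ on all the rings, so $v\ge\frac14\log N$ there when $N$ is large. By Proposition 2.1 and integration by parts,

$$\|v\|_{(1)}^2\le\int vLv\,d\mu=\|v\|^2+\int w|\nabla v|^2\,d\mu\le K+4\int_0^1\frac{dw}{w+\tau}\le K\log N .$$

We can therefore fix $c_0>0$ such that $f^0=1+c_0(\log N)^{-1/2}v$ satisfies $\|f^0-1\|_{(1)}\le C/2$. For large $N$, also $f^0\ge\frac34$.

Use the bumps of the direct experiment with $\varepsilon^2=c/(dN)$. For small $c$, Lemma 5.2 gives $\|f_\sigma-f^0\|_{(1)}\le C/2$ and $|f_\sigma-f^0|\le\frac14$. So $f_\sigma$ is positive, belongs to $\mathscr F$, and is at least $\frac14c_0(\log N)^{1/2}$ on the rings. By (5.3),

$$n\varepsilon^2\int\frac{e_a^2}{f_\sigma}\,d\mu\le\frac{32\,c\,n}{c_0N^2(\log N)^{3/2}}\le\frac{32c}{c_0}.$$

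Thus (5.1) holds for small $c$, and Lemma 5.1 gives $r_D(n)\ge c/(2N)$. □

## 7. Concluding remarks

It is tempting to build the hypercube from the singular functions themselves, as one would in white noise. This does not prove the theorem in its full range. In the indirect problem one would use the real parts of $\varphi_{j0}$, $N\le j<2N$, with coefficients of order $N^{-(p+1)/2}$. When all the signs agree, the perturbation at $z=1$ has order $N^{1-p/2}$, so for $p<2$ the hypercube contains functions that are not densities. With disjoint bumps the corresponding order is $N^{(1-p)/2}$, which is bounded precisely when $p\ge1$.

Only orders of magnitude have been considered here. The sharp constants for the surrogate linear risk in JS Theorem 3.2 are not needed for the rates, and we have not rederived them or the extensions in JS Sections 6 and 7.

## APPENDIX

PROOF OF PROPOSITION 2.1. Since $1-|x|^2$ vanishes on the boundary, integration by parts shows that $L$ is symmetric on functions smooth on the closed disc. From $L=1-(1-r^2)\Delta+2r\,\partial/\partial r$ we get

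$$L(z^j\bar z^k)=(2j+1)(2k+1)z^j\bar z^k-4jk\,z^{j-1}\bar z^{k-1}.$$

So $L$ does not raise degrees, and $g=L\varphi_{jk}-(2j+1)(2k+1)\varphi_{jk}$ has degree less than $j+k$. By the symmetry of $L$, $g$ is also orthogonal to every polynomial of degree less than $j+k$. Hence $g=0$, and one more use of symmetry gives the result. □

## REFERENCES

ASSOUAD, P. (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris Sér. I Math.* **296** 1021–1024.

BIRGÉ, L. (2014). Model selection for density estimation with $\mathbb L_2$-loss. *Probab. Theory Related Fields* **158** 533–574.

CAVALIER, L. (2000). Efficient estimation of a density in a problem of tomography. *Ann. Statist.* **28** 630–647.

CAVALIER, L. and TSYBAKOV, A. B. (2002). Sharp adaptation for inverse problems with random noise. *Probab. Theory Related Fields* **123** 323–354.

ČENCOV, N. N. (1962). Evaluation of an unknown distribution density from observations. *Soviet Math. Dokl.* **3** 1559–1562.

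DEANS, S. R. (1983). *The Radon Transform and Some of Its Applications.* Wiley, New York.

JOHNSTONE, I. M. and SILVERMAN, B. W. (1990). Speed of estimation in positron emission tomography and related inverse problems. *Ann. Statist.* **18** 251–280.

KERKYACHARIAN, G., LE PENNEC, E. and PICARD, D. (2012). Radon needlet thresholding. *Bernoulli* **18** 391–433.

KOO, J.-Y. and CHUNG, H.-Y. (1998). Log-density estimation in linear inverse problems. *Ann. Statist.* **26** 335–362.

KOROSTELEV, A. P. and TSYBAKOV, A. B. (1991). Optimal rates of convergence of estimates in the stochastic problem of computerized tomography. *Problems Inform. Transmission* **27** 73–81.

MAIR, B. A. and RUYMGAART, F. H. (1996). Statistical inverse estimation in Hilbert scales. *SIAM J. Appl. Math.* **56** 1424–1444.

MARR, R. B. (1974). On the reconstruction of a function on a circular domain from a sampling of its line integrals. *J. Math. Anal. Appl.* **45** 357–374.

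MONARD, F. (2020). Functional relations, sharp mapping properties and regularization of the X-ray transform on disks of constant curvature. arXiv:1910.13691.

TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

ZERNIKE, F. (1934). Beugungstheorie des Schneidenverfahrens und seiner verbesserten Form, der Phasenkontrastmethode. *Physica* **1** 689–704.
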